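# Local weighting can invalidate the jackknife: a ridge regression counterexample and a sharp stability bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The locally weighted jackknife predictive system (LW-JPS) divides each leave-one-out residual by a scale learned from the other leave-one-out residuals. Its asymptotic validity has been proved for uniformly consistent and uniformly stable mean algorithms, whereas the unweighted jackknife essentially needs only out-of-sample stability. We show that this gap cannot be closed for $k$-nearest-neighbour weights. For every sample size $n$ we construct a well-specified homoscedastic linear model, with a high-dimensional and very ill-conditioned design, in which LW-JPS with leave-one-out tuned ridge regression and $k=\lfloor\sqrt n\rfloor$ has coverage $O(n^{-1/2})$ at every fixed nominal level. This holds even after the intervals are widened by a prescribed factor, while the unweighted system has calibration error $O(n^{-1/2})$. We then determine how much stability local weighting needs. For bounded labels and predictions, bounded conditional density and weights bounded below, the worst calibration error over algorithms with $L^1$ out-of-sample stability $\gamma$ has exact order $\min\{1,\sqrt{n\gamma/k}\}$, provided that $\log n\lesssim k\le n/2$ and $\gamma\gtrsim(\log n)/n$.

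**Keywords** Predictive system · Jackknife prediction · Algorithmic stability · Ridge regression · Lower bound

## Introduction

A predictive system outputs a distribution for a test label, and it is valid if the probabilities it announces agree with the observed frequencies. Many such systems attach the empirical distribution of past residuals to a point prediction. To follow heteroscedasticity, the residuals are first divided by an estimated local scale [7].

Wang et al. [15], building on [14], combined this normalization with leave-one-out residuals to obtain LW-JPS. The system is fast because the residuals are computed only once: the scale for observation $i$ is learned from the other residuals, although these were computed with observation $i$ in the training set. They proved asymptotic validity in a fixed location–scale model, assuming among other things that the mean algorithm is uniformly consistent and uniformly stable. Their implementation uses ridge regression on random features, tuned by leave-one-out error, for the mean and $\sqrt n$-nearest-neighbour regression for the variance.

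Much less is needed without weights. Barber et al. [2], Steinberger and Leeb [12] and Amann et al. [1] showed that out-of-sample stability makes the jackknife valid, up to a small inflation or under mild regularity conditions. Liang and Barber [8] proved related training-conditional results for the jackknife+. Consistency plays no role in these results, so it is natural to hope for the same improvement of [15].

The known counterexamples do not decide this question. The zero-coverage example of [2] and the modular constructions of Bian and Barber [3] use artificial, unstable algorithms. The failure under stability found by Jiang et al. [6] comes from temporal dependence. Leakage through leave-one-out statistics is also known in target encoding [10]. To our knowledge, no earlier example has independent data and a standard algorithm for which the jackknife is valid but local weighting drives its coverage to zero.

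The contributions are as follows:

- We construct such an example for tuned ridge regression with nearest-neighbour weights (Theorem 1). The distribution depends on $n$ and is very ill-conditioned. The main step is to make ridge regression carry out a forward recursion.
- For bounded labels and predictions, bounded conditional density and weights bounded below, we bound the calibration error by a multiple of $\sqrt{n\gamma/k+1/n}$, without a location–scale model or consistency (Theorem 2).
- We prove a matching lower bound on one fixed distribution, for $k\gtrsim\log n$ and $\gamma\gtrsim(\log n)/n$ (Theorem 3). With $k=\lfloor\sqrt n\rfloor$, the requirement $\gamma\to0$ of the unweighted jackknife therefore becomes $\gamma=o(n^{-1/2})$.

"Jackknife predictive systems with and without local weights" fixes the notation. "Worst-case analysis of LW-JPS" proves the three theorems. "An elementary example" computes the effect exactly in one dimension, and "Conclusion" states what remains open.

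## Jackknife predictive systems with and without local weights

The observations $Z_i=(X_i,Y_i)$, $i=0,\dots,n$, are i.i.d., with Euclidean objects and real labels. The training set is $Z^n=(Z_1,\dots,Z_n)$ and $Z_0$ is the test observation. Throughout, $n\ge16$ and $1\le k\le n/2$. A regression algorithm $\mu$ returns $\hat\mu$ on $Z^n$, and returns $\hat\mu_{(i)}$ or $\hat\mu_{(i,j)}$ when the indicated observations are deleted.

### LW-JPS with nearest-neighbour weights

Let $N(x)$ index the $k$ training objects nearest to $x$. Let $N_i$ index the $k$ nearest to $X_i$ among the others. Ties are broken by i.i.d. uniform marks attached to the observations. We allow a floor $v_0\ge0$ on the variance estimate; [15] uses $v_0=0$.

**Algorithm 1** LW-JPS

1. Compute $r_i=Y_i-\hat\mu_{(i)}(X_i)$ for $i=1,\dots,n$.
2. Put
$$\hat\sigma(x)^2=\max\Big\{v_0,\frac1k\sum_{j\in N(x)}r_j^2\Big\},\qquad \hat\sigma_i^2=\max\Big\{v_0,\frac1k\sum_{j\in N_i}r_j^2\Big\}.$$
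3. Put $a_i=r_i/\hat\sigma_i$, with $r/0=0$, and $C_i=\hat\mu(X_0)+a_i\hat\sigma(X_0)$.
4. Return the empirical CDF $Q$ of $C_1,\dots,C_n$.

This follows the text and proofs of [15]. The pseudocode printed there also omits $r_i$ from the test scale in $C_i$, which changes at most $k$ of the $C_i$. The *unweighted system* replaces all scales by $1$.

### Calibration and coverage

For $\alpha\in(0,1)$, the calibration error is
$$\mathrm{Err}(\alpha)=\big|P\{Q(Y_0)\le\alpha\mid Z^n\}-\alpha\big|.$$
Asymptotic validity in [15] means $\mathrm{Err}(\alpha)\to_p0$.

Let $a_0=(Y_0-\hat\mu(X_0))/\hat\sigma(X_0)$ and let $G$ be its CDF given $Z^n$. Let $\hat G$ and $a_{(1)}\le\dots\le a_{(n)}$ be the empirical CDF and the order statistics of $a_1,\dots,a_n$. If $G$ is continuous, then
$$P\{Q(Y_0)\le\alpha\mid Z^n\}=G\big(a_{(\lfloor\alpha n\rfloor+1)}\big),\qquad \mathrm{Err}(\alpha)\le\|G-\hat G\|_\infty. \tag{1}$$

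For $\eta\in(0,1)$ and $\Lambda\ge1$, let $I_{\eta,\Lambda}$ be the interval between the $\eta/2$ and $1-\eta/2$ quantiles of $Q$, dilated by the factor $\Lambda$ about $\hat\mu(X_0)$. Put
$$T_\Lambda=\frac1n\#\{i\ge1:\Lambda|a_i|\ge|a_0|\}.$$
If $Y_0\in I_{\eta,\Lambda}$, every score in one of the two tails is counted, so $T_\Lambda\ge\eta/2$. Hence
$$P\{Y_0\in I_{\eta,\Lambda}\}\le 2E[T_\Lambda]/\eta. \tag{2}$$

## Worst-case analysis of LW-JPS

### Definitions and assumptions

The counterexamples lie in the simplest case of the model of [15].

**Assumption 1** *The labels are bounded and $Y=\langle\beta,X\rangle+\sigma\zeta$ with a constant $\sigma>0$. The noise $\zeta$ is independent of $X$, has mean $0$ and variance $1$, and satisfies $|\zeta|\le\zeta_{\max}$. Its CDF is continuous, and is strictly increasing where its value lies in $(0,1)$.*

The upper bound uses the following assumption instead.

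**Assumption 2** *The algorithm $\mu$ is symmetric in the observations. Its predictions and the labels lie in $[-D,D]$, the conditional density of $Y$ given $X$ is at most $p_{\max}$, and $v_0>0$.*

The $L^1$ out-of-sample stability at sample size $n$ is
$$\gamma_n=E|\hat\mu(X_0)-\hat\mu_{(1)}(X_0)|.$$
For $j\ge2$, let $\Delta_j=\hat\mu_{(j)}(X_j)-\hat\mu_{(1,j)}(X_j)$, which measures the influence of $Z_1$ on $r_j$. Let $\kappa$ be the expected average of the $k$ largest of $|\Delta_2|,\dots,|\Delta_n|$. For symmetric $\mu$,
$$\kappa\le n\gamma_{n-1}/k. \tag{3}$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

### Invalidity of LW-JPS with ridge regression

Ridge regression minimizes $\sum_i(Y_i-\langle\vartheta,X_i\rangle)^2+\lambda\|\vartheta\|^2$. Write $\mathrm{CV}(\lambda)=\sum_ir_i^2$. By *tuned ridge regression* we mean ridge regression with any data-dependent $\hat\lambda>0$ such that $\mathrm{CV}(\hat\lambda)\le\mathrm{CV}(1)$. This includes $\hat\lambda=1$, and the minimizer over any grid containing $1$, however wide. The residuals in Algorithm 1 are computed with $\hat\lambda$.

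We will arrange the objects along a chain on which every training observation multiplies all later residuals by a large number. A training observation then inflates its own scale, while a test observation does not. The first lemma supplies the chain. Its use of widely separated scales is related to layered least squares [13].

**Lemma 1** *Let $A$ be an $L\times L$ lower triangular matrix with unit diagonal, and put $u_\ell=(w^mA_{\ell m})_{m=1}^L$. Fit ridge regression with $0<\lambda\le2$ to $(u_\ell,y_\ell)_{\ell\in S}$, where $S\subseteq\{1,\dots,L\}$. As $w\to\infty$, the prediction at any $u_\ell$ is*
$$\sum_{m\in S}A_{\ell m}\,(A_{SS}^{-1}y)_m+O(w^{-2}\|y\|),$$
*uniformly in $S$, $\ell$, $y$ and $\lambda$.*

**Proof** Let $\vartheta$ be the solution, $e\in\mathbb R^S$ its residual vector, and $\phi_m=w^m\vartheta_m$. The prediction at $u_\ell$ is $(A\phi)_\ell$. With $b=e/\lambda$, the normal equations read
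$$\phi_m=w^{2m}\sum_{\ell\in S}A_{\ell m}b_\ell. \tag{4}$$
The equations with $m\in S$ give $b=(A_{SS}^{\top})^{-1}(w^{-2m}\phi_m)_{m\in S}$. This inverse is upper triangular, so $|b_\ell|\le Cw^{-2\ell}\|\phi_S\|$, with $C$ depending only on $A$. In particular, $e=O(w^{-2}\|\phi_S\|)$.

For $m\notin S$, only indices $\ell\ge m+1$ contribute to (4), so $\phi_m=O(w^{-2}\|\phi_S\|)$. Therefore $y=A_{SS}\phi_S+O(w^{-2}\|\phi_S\|)$. For large $w$ this gives $\phi_S=A_{SS}^{-1}y+O(w^{-2}\|y\|)$, and the claim follows. ∎

We now describe the distribution. Fix an integer $1\le M\le n$ and a noise law as in Assumption 1, and take $\sigma=1$. Choose $\tau\in(0,1)$ with $P\{|\zeta|<\tau\}\le n^{-2}$, and put
$$\rho=8\zeta_{\max}/\tau+9\Lambda\sqrt k,\qquad \varepsilon=\min\{\tau/4,\ 1/(2n)\}.$$

Divide the *sites* $1,\dots,L$, where $L=Mn^3$, into $M$ consecutive *blocks* of equal size. The object $X$ equals each of two special points $x_\dagger$ and $x_*$ with probability $n^{-1/2}$. Otherwise it equals $x_\ell$ for a uniformly chosen site $\ell$. These points are specified in Lemma 2.

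Let $\mathcal E$ be the event that, in the training set, no site occurs twice, each special point occurs at least three times, and every $|\zeta_i|$ is at least $\tau$. Then $P(\mathcal E^c)\le C/n$.

The *predecessors* and *successors* of a site are the earlier and later occupied sites in its block. Write $y_1,y_2,\dots$ for the labels in a block, in the order of their sites, and define
$$s_0=0,\qquad s_m=\rho s_{m-1}-(\rho-1)y_m. \tag{5}$$

**Lemma 2** *The points $x_1,\dots,x_L,x_\dagger,x_*$ and the vector $\beta$ can be chosen in $\mathbb R^{L+2}$ so that the following statements hold. Statements B and C hold on $\mathcal E$, for the training set and for each of its subsets of size $n-1$.*

*A. The distances from $x_\ell$ to $x_{\ell+1},\dots,x_L$ are strictly increasing. They are smaller than its distances to the earlier sites and to the special points.*

*B. For $0<\lambda\le2$, the ridge prediction at an unoccupied site with $m$ predecessors is within $\varepsilon$ of $s_m$.*

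*C. $\mathrm{CV}(\lambda)>\mathrm{CV}(1)$ for every $\lambda\ge2$.*

**Proof** In Lemma 1, take $A_{\ell m}=1-\rho$ when $m<\ell$ lie in the same block, and let the other off-diagonal entries vanish. Put
$$x_\ell=(u_\ell,\,3^{-\ell}z,\,0),\quad x_\dagger=(0,z_\dagger,0),\quad x_*=(0,0,1),\quad \beta=(0,0,B).$$
We choose $w$, $z$, $z_\dagger\ge z$ and $B$ sufficiently large, in that order.

*Statement A.* In coordinate $L+1$, the distance from site $\ell$ to a later site $m$ is $(3^{-\ell}-3^{-m})z$. The distance to $x_*$ is $3^{-\ell}z$, and the distances to earlier sites and to $x_\dagger$ are at least $2\cdot3^{-\ell}z$. For large $z$, these strict inequalities also hold for the Euclidean distances.

*Statement B.* The observations at $x_*$ and the last coordinate form a separate ridge problem. In the remaining problem, the optimal value is at most the value at zero, which is at most $n\zeta_{\max}^2$. Since $x_\dagger$ occurs in the sample,
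$$|\vartheta_{L+1}|\le(\sqrt n+1)\zeta_{\max}/z_\dagger.$$
The first $L$ coefficients are the ridge fit on the $u_\ell$ to the labels shifted by $-3^{-\ell}z\vartheta_{L+1}$. These shifts vanish uniformly as $z_\dagger\to\infty$. Thus, for large $w$ and $z_\dagger$, the predictions are within $\varepsilon$ of the main term in Lemma 1.

That term is found by forward substitution within each block. If $s_{m-1}$ is its value after $m-1$ occupied sites, the next entry of $A_{SS}^{-1}y$ is $y_m-s_{m-1}$. Hence $s_m=s_{m-1}+(1-\rho)(y_m-s_{m-1})$, which is (5).

*Statement C.* For every $\lambda$, a ridge coefficient vector has norm at most $\|y\|$ divided by the least nonzero singular value of the design. Only finitely many designs are possible. So the part of $\mathrm{CV}(\lambda)$ coming from objects other than $x_*$ is bounded independently of $\lambda$ and $B$.

If $x_*$ occurs $N\ge2$ times, each of its leave-one-out residuals is within $2\zeta_{\max}$ of $B\lambda/(N-1+\lambda)$. This quantity equals $B/N$ at $\lambda=1$ and is at least $2B/(N+1)\ge4B/(3N)$ for $\lambda\ge2$. A sufficiently large $B$ gives the claim. ∎

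**Theorem 1** *Fix $n$, $k$, an integer $1\le M\le n$, a factor $\Lambda\ge1$ and a noise law as in Assumption 1. The distribution above satisfies Assumption 1. For tuned ridge regression and any floor $0\le v_0\le\sigma^2$, the following hold with an absolute constant $C$.*

*A. LW-JPS loses coverage: for every $\eta\in(0,1)$,*
$$P\{Y_0\in I_{\eta,\Lambda}\}\le\frac C\eta\Big(\frac{kM}n+\frac1{\sqrt n}\Big).$$

*B. The unweighted system satisfies $E\sup_\alpha\mathrm{Err}(\alpha)\le C\sqrt{M/n}$.*

*C. Whether or not the penalty is tuned again after the deletion,*
$$P\{|\hat\mu(X_0)-\hat\mu_{(1)}(X_0)|>\sigma/n\}\le 1/M+C/\sqrt n.$$

**Proof** Work on $\mathcal E$, where $\hat\lambda<2$ by Lemma 2. Solving (5) gives
$$s_m=-(\rho-1)\sum_{j=1}^m\rho^{m-j}y_j.$$
For $m\ge1$ and $|y|\le\zeta_{\max}$, it follows that
$$|y-s_m-\rho^my_1|\le2\zeta_{\max}\rho^{m-1}\le\rho^m\tau/4.$$
Since $|y_1|\ge\tau$ and $\varepsilon\le\tau/4$, Lemma 2 gives
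$$\frac{\text{residual}}{\rho^my_1}\in\Big[\frac12,\frac32\Big]. \tag{6}$$
This holds for a test observation at an unoccupied site with $m\ge1$ predecessors. It also holds for the leave-one-out residual of a training observation with $m\ge0$ predecessors, because for $m=0$ the label is $y_1$ itself.

*Part A.* Call a training observation *regular* if it lies at a site with at least $k$ successors. Its neighbours are then its first $k$ successors. If it has $m$ predecessors, they have $m+1,\dots,m+k$. By (6),
$$\hat\sigma_i\ge\frac{\rho^{m+k}|y_1|}{2\sqrt k},\qquad |a_i|\le3\sqrt k\,\rho^{-k}.$$

Call the test observation *regular* if it lies at an unoccupied site with $m\ge1$ predecessors and at least $k$ successors. Its neighbours have only $m,\dots,m+k-1$ predecessors. Since $\rho\tau\ge1\ge v_0$,
$$\hat\sigma(X_0)\le\tfrac32\rho^{m+k-1}|y_1|,\qquad |a_0|\ge\tfrac13\rho^{1-k}.$$
As $\rho>9\Lambda\sqrt k$, we have $\Lambda|a_i|<|a_0|$ whenever both observations are regular, even if they lie in different blocks.

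At most $kM$ training observations at sites are irregular. The expected fraction at special points is $2n^{-1/2}$. The test object is special or lies at an occupied site with probability at most $2n^{-1/2}+n^{-2}$.

When no site occurs twice among all $n+1$ observations, at most $(k+1)M$ of them are first, or among the last $k$, in their block. By exchangeability, this situation involves the test observation with probability at most $(k+1)M/(n+1)$. Adding $P(\mathcal E^c)$ gives $E[T_\Lambda]\le C(kM/n+n^{-1/2})$, and (2) proves A.

*Part B.* Here $G$ and $\hat G$ refer to the unweighted residuals. Let $P_X$ and $P_n$ be the true and empirical laws of the objects. For block $b$, let $W_b$ be the maximum of $|P_X(J)-P_n(J)|$ over intervals $J$ of sites in that block.

The Dvoretzky–Kiefer–Wolfowitz inequality [9] bounds the expected Kolmogorov error of $N$ i.i.d. points by $C/\sqrt N$. Apply it conditionally on the number of observations in the block, and add the fluctuation of that number. This gives $E[W_b]\le C(nM)^{-1/2}$.

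The sites of a block with exactly $m$ predecessors form an interval, which we call segment $m$. A segment contains at most one training observation, so its $P_X$-mass is at most $W_b+1/n$. The ranges $\rho^my_1[\frac12,\frac32]$ are disjoint and ordered monotonically in $m$.

Fix $t$. The segments whose range lies in $(-\infty,t]$ therefore form an interval $J$, and at most one further range contains $t$. By (6), the contribution of the block to $\hat G(t)$ is within $1/n$ of $P_n(J)$. Its contribution to $G(t)$ differs from $P_X(J)$ only through segment $0$, the one further segment, and the occupied sites. Summing over blocks gives, on $\mathcal E$,
$$\|G-\hat G\|_\infty\le3\sum_b\Big(W_b+\frac1n\Big)+n^{-2}+(P_X+P_n)\{x_\dagger,x_*\}.$$
The function $G$ is continuous because the noise has no atoms. Taking expectations and using (1) proves B.

*Part C.* Suppose that $\mathcal E$ holds, that $X_0$ is at an unoccupied site, and that $X_1$ is at a site in another block. By Lemma 2, both predictions are then within $\varepsilon$ of the same $s_m$. The complementary event has probability at most $1/M+C/\sqrt n$. ∎

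Take $k=\lfloor\sqrt n\rfloor$. With $M=1$, the coverage of LW-JPS and the calibration error of the unweighted system are both $O(n^{-1/2})$. With $M=\lfloor n^{1/4}\rfloor$, all three bounds tend to zero, so the algorithm is also out-of-sample stable in the sense of [2]. There is no conflict with [15], where the distribution is fixed and uniform stability is assumed.

**Remark** The jackknife+ correction does not help if the residuals are still reused. Replace $\hat\mu(X_0)$ by $\hat\mu_{(i)}(X_0)$ in $C_i$, and omit $r_i$ from the test scale. Suppose that $Z_0$ and $Z_i$ are regular and lie in different blocks. The test scale is then unchanged, and $Y_0-\hat\mu_{(i)}(X_0)$ still satisfies (6). All such $C_i$ lie on one side of $Y_0$, so the central interval has coverage at most $C\eta^{-1}(kM/n+1/M+n^{-1/2})$. The guarantee of [2] does not apply, because the scale is not refitted without $Z_i$.

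### Validity of LW-JPS under stronger out-of-sample stability

In this subsection Assumption 2 holds, and constants depend only on $D$, $p_{\max}$ and $v_0$. Put
$$\delta=\kappa+\gamma_n+1/n.$$

For a data set $S$, let $m_S$ and $\sigma_S$ be the functions $\hat\mu$ and $\hat\sigma$ obtained by running Algorithm 1 on $S$ alone. Put $a_S(x,y)=(y-m_S(x))/\sigma_S(x)$, and let $G_S$ be the CDF of $a_S(Z_0)$ given $S$. The scores are bounded by $2D/\sqrt{v_0}$, and $G_S$ is $C$-Lipschitz.

With $S=Z^n$ and $S_i=S\setminus\{Z_i\}$, define
$$U_i=G_{S_i}\big(a_{S_i}(Z_i)\big),\qquad U_i'=G_S(a_i).$$
Given $S_i$, the variable $U_i$ is uniform on $[0,1]$. Lemma 3 compares the $U_i'$ with the $U_i$. Its variance bound adapts the argument of Rogers and Wagner [11]; see also [4].

**Lemma 3** *We have $E|U_i-U_i'|\le C\delta$. Moreover, the empirical CDF $H$ of $U_1,\dots,U_n$ satisfies $E(H(t)-t)^2\le C\delta$ for every $t\in(0,1)$.*

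**Proof** Deleting $Z_1$ changes each remaining $r_j^2$ by at most $4D|\Delta_j|$. It changes $N(X_0)$ with probability $k/n$, and then by one element. Hence
$$E|\sigma_S(X_0)^2-\sigma_{S_1}(X_0)^2|\le4D\kappa+4D^2/n.$$
Let
$$d=\sup_qP\big(\{a_S(Z_0)\le q\}\,\triangle\,\{a_{S_1}(Z_0)\le q\}\ \big|\ S\big).$$
Only $|q|\le2D/\sqrt{v_0}$ matters. The density bound gives
$$d\le C\,E\big[\,|m_S-m_{S_1}|(X_0)+|\sigma_S-\sigma_{S_1}|(X_0)\ \big|\ S\big].$$
Both scales are at least $\sqrt{v_0}$, so $E[d]\le C\delta$. Also, $\|G_S-G_{S_1}\|_\infty\le d$.

The scores $a_1$ and $a_{S_1}(Z_1)$ have the same numerator and use the same $k$ neighbours. Their squared denominators differ by at most $(4D/k)\sum_{j\in N_1}|\Delta_j|$. Thus $E|a_1-a_{S_1}(Z_1)|\le C\kappa$, and
$$E|U_1-U_1'|\le E[d]+C\kappa\le C\delta.$$

For the second claim, put $\xi(z;S)=\mathbf 1\{G_S(a_S(z))\le t\}-t$. Choose $q,q'$ with $G_S(q)=G_{S_1}(q')=t$. Almost surely, the indicators in $\xi(Z_0;S)$ and $\xi(Z_0;S_1)$ are those of $\{a_S(Z_0)\le q\}$ and $\{a_{S_1}(Z_0)\le q'\}$. Given $S$, they differ with probability at most
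$$d+|G_{S_1}(q)-G_{S_1}(q')|=d+|G_{S_1}(q)-G_S(q)|\le2d. \tag{7}$$

Let $\xi_i=\xi(Z_i;S_i)$. Obtain $\xi_1'$ from $\xi_1$ by replacing $Z_2$ with an independent copy $Z_2'$. Then $E[\xi_1'\xi_2]=0$, since $\xi_2$ has mean zero given $(S_2,Z_2')$.

The training sets in $\xi_1$ and $\xi_1'$ both arise by one deletion from $S_1\cup\{Z_2'\}$, which is a sample of size $n$ independent of $Z_1$. Applying (7) twice gives $E|\xi_1-\xi_1'|\le C\delta$. Therefore
$$E(H(t)-t)^2\le1/n+|E[\xi_1\xi_2]|\le C\delta.\qquad∎$$

**Theorem 2** *Under Assumption 2, for every $\alpha\in(0,1)$,*
$$E[\mathrm{Err}(\alpha)]\le C\sqrt{\kappa+\gamma_n+1/n}.$$
*In particular, if $\gamma_{n-1},\gamma_n\le\gamma$, then $E[\mathrm{Err}(\alpha)]\le C\sqrt{n\gamma/k+1/n}$.*

**Proof** By (1), $P\{Q(Y_0)\le\alpha\mid Z^n\}=U'_{(j)}$ with $j=\lfloor\alpha n\rfloor+1$. Suppose that $U'_{(j)}>\alpha+u$ for some $u>0$. Then at most $\alpha n$ of the $U_i'$ are at most $\alpha+u$. So either $H(\alpha+u/2)\le\alpha+u/4$, or more than $nu/4$ indices satisfy $U_i'-U_i>u/2$. In the second case,
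$$\frac1n\sum_i|U_i-U_i'|\ge u^2/8.$$

By Lemma 3 and the inequalities of Chebyshev and Markov, each case has probability at most $C\delta/u^2$. The event $U'_{(j)}<\alpha-u$ is treated in the same way, using $H(\alpha-u/2)$. Integrating $\min\{1,C\delta/u^2\}$ over $u>0$ proves the first bound, and (3) gives the second. ∎

The unweighted system is the case $v_0=4D^2$, in which we may take $k=\lfloor n/2\rfloor$. Its expected error is therefore at most $C\sqrt{\gamma+1/n}$.

The first bound of Theorem 2 also shows that, for large $k$, clipped ridge regression with a fixed penalty is safe unless its prediction error is large relative to the noise.

**Corollary 1** *Let $\mu$ be ridge regression in any dimension, with a nonrandom penalty and with predictions clipped to $[-D,D]$. Suppose that Assumption 2 holds, and that the unclipped fit has mean squared prediction error at most $V$ at sample sizes $n-1$ and $n$. Then $E[\mathrm{Err}(\alpha)]\le CV^{1/2}k^{-1/4}$.*

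**Proof** Write the unclipped fit as $g_S(x)=\sum_iw_i^S(x)Y_i$. Replacing $Y_i$ by $g_{S_i}(X_i)$ reproduces $g_{S_i}$, so
$$g_S(x)-g_{S_i}(x)=w_i^S(x)\,\big(Y_i-g_{S_i}(X_i)\big). \tag{8}$$
The density bound implies $\mathrm{Var}(Y\mid X)\ge1/(12p_{\max}^2)$. Hence $V\ge c$, and $E\sum_iw_i^S(X_0)^2\le CV$ at both sample sizes. By (8) and the Cauchy–Schwarz inequality, $\gamma_n\le CV/\sqrt n$.

Put $w_{ji}=w_i^{S_j}(X_j)$ and $R_j=Y_j-g_{S_j}(X_j)$. Let $R_j'$ be the same residual with $Z_1$ also deleted. Applying (8) to $S_j$ and to $S_1$ gives
$$R_j=(1-w_{j1}w_{1j})R_j'-w_{j1}R_1.$$
Clipping applies to these residuals the projection $\psi$ onto $[Y_j-D,Y_j+D]$, an interval containing $0$. Considering $|b|\le\frac12$ and $|b|>\frac12$ separately shows that $|\psi((1-b)r)-\psi(r)|\le4D|b|$ for all real $b,r$. Thus
$$|\Delta_j|\le4D|w_{j1}w_{1j}|+|w_{j1}R_1|.$$
By exchangeability, $E\sum_jw_{j1}^2=E\sum_jw_{1j}^2\le CV$. The Cauchy–Schwarz inequality now gives $\kappa\le CV/k+CV/\sqrt k$, and Theorem 2 applies. ∎

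### A matching lower bound

The factor $n/k$ and the square root in Theorem 2 are both necessary. Let $X=3\sum_{m\ge1}\omega_m4^{-m}$, where the $\omega_m$ are independent fair bits. Let $Y$ be uniform on $[-1,1]$ and independent of $X$. This fixed distribution satisfies Assumption 1. The algorithms below localize the counting devices of [2, 3], which makes them stable.

**Theorem 3** *There are absolute constants $c,C$ such that the following hold for this distribution whenever $C\log n\le k\le n/2$ and $0\le v_0\le1/3$.*

*A. For every $\gamma\ge C(\log n)/n$, there are a level $\alpha$ and a symmetric algorithm with values in $[-1,1]$ such that $\gamma_m\le\gamma$ for all $m$ and*
$$E[\mathrm{Err}(\alpha)]\ge c\min\big\{1,\sqrt{n\gamma/k}\big\}.$$

*B. There is a symmetric algorithm with values in $[-20,20]$ such that $\gamma_m\le40k/n$ for all $m$ and*
$$P\{\min_iC_i\le Y_0\le\max_iC_i\}\le1/n.$$

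**Proof** Choose $j\ge0$ with $\pi=2^{-j}\in[2k/n,4k/n)$. A *cell* is the set of objects with given first $j$ bits. Cells have probability $\pi$, diameter $4^{-j}$, and mutual distance at least $2\cdot4^{-j}$. With probability at least $1-ne^{-k/4}\ge1-1/n$, every cell contains more than $k$ training objects. On this event, the neighbours of every object lie in its own cell.

*Part A.* Let $f=\min\{f_0,\sqrt{n\gamma/k}\}$, where $f_0$ is a small absolute constant. For $p\in\{0,1\}$, put
$$b_p=\tfrac12+pf,\qquad \sigma_p=\sqrt{\tfrac13+b_p^2},\qquad t_*=\frac f{\sigma_1-\sigma_0},\qquad y_*=t_*\sigma_0-b_0.$$
Then
$$t_*\sigma_p=y_*+b_p\quad\text{for both values of }p. \tag{9}$$
As $f\to0$, we have $t_*\to2\sigma_0$ and $y_*\to2/3$. Put $\alpha_*=(1+y_*)/2$.

Call an observation *active* if its label lies in $(y_*,y_*+f/2]$, which has probability $f/4$. The algorithm predicts $-b_p$ at $x$, where $p$ is the parity of the number of active training observations in the cell of $x$. At every sample size,
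$$\gamma_m=f\cdot\pi\cdot f/4\le f^2k/n\le\gamma.$$

On the line there are at most $2n$ different sets $N(x)$ and $N_i$, and they are independent of the labels. Put $h=3\sqrt{(\log n)/k}$. By Hoeffding's inequality, with probability $1-O(1/n)$, the averages of $Y$, of $Y^2$ and of the indicator of being active over all these sets are within $h$ of their means.

In a cell of parity $p$, an inactive observation has residual $Y_i+b_p$ and an active one has residual $Y_i+b_{1-p}$. Every neighbourhood average of squared residuals in that cell is therefore $\sigma_p^2+O(h+f^2)$, and the floor has no effect. By (9), every scale $\hat\sigma$ used in that cell satisfies
$$|t_*\hat\sigma-(y_*+b_p)|\le h',\qquad h'=C_1(h+f^2), \tag{10}$$
with an absolute constant $C_1$. Taking $f_0$ small and then $C$ large ensures $h+h'<f/64$.

By (10), $a_0\le t_*$ implies $Y_0\le y_*+h'$. Hence
$$G(t_*)\le\alpha_*+f/64. \tag{11}$$
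Also by (10), $a_i\le t_*$ for every training observation with $Y_i\le y_*-h'$. With probability $1-O(1/n)$, these make up a fraction at least $\alpha_*-h'-h$ of the sample.

In addition, $a_i\le t_*$ for every active observation in a cell of odd parity, because
$$r_i=Y_i+b_0\le y_*+b_1-f/2.$$
Let $J$ count these observations. A binomial variable with success probability at most $1/2$ is even with probability at least $1/2$, so $E[J]\ge nf/8$. Since $J$ is at most the number of active observations and $nf\ge4$, we have $E[J^2]\le2(nf/4)^2$. The Paley–Zygmund inequality gives $P\{J\ge nf/16\}\ge1/32$.

Set $\alpha=\alpha_*+f/32$. With probability at least $1/32-O(1/n)$, both (11) and
$$\hat G(t_*)\ge\alpha_*-f/64+f/16>\alpha$$
hold. In that case $Q(Y_0)\le\alpha$ implies $a_0<t_*$, and (11) gives $\mathrm{Err}(\alpha)\ge f/64$. The condition $C\log n\le n/2$ makes $n$ large, which proves A.

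*Part B.* Predict $-10$ or $-20$ according to the parity of the total number of training observations in the cell. Then $\gamma_m=10\pi\le40k/n$.

Within a cell, all leave-one-out residuals lie in one of the intervals $[9,11]$ and $[19,21]$, while a test residual lies in the other. When every cell contains more than $k$ training objects, all training scores thus lie in $[9/11,11/9]$. The test score is at most $11/19$ or at least $19/11$. ∎

In the stated range of $k$ and $\gamma$, Theorems 2 and 3 identify the worst value of $\sup_\alpha E[\mathrm{Err}(\alpha)]$ as $\min\{1,\sqrt{n\gamma/k}\}$ up to constants. Here the worst case is taken over Assumption 2 with fixed $D\ge1$, $p_{\max}\ge1/2$ and $0<v_0\le1/3$.

## An elementary example

A smaller loss of coverage already occurs with an ordinary design and a standard algorithm.

**Proposition 1** *Let $X$ be uniform on $[0,1]$, and let $Y$ be independent of $X$ with a continuous symmetric law. Use $1$-nearest-neighbour regression for $\mu$, with $k=1$ and $v_0=0$. Then for $0<\eta<1/6$,*
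$$P\{Y_0\in I_{\eta,1}\mid Z^n\}\to_p1-3\eta.$$

**Proof** Let $G_*$ be the CDF of $(Y_1-Y_2)/|Y_2-Y_3|$. This law is continuous and symmetric. Exchanging $Y_1$ and $Y_3$ shows that $G_*(-1)=1/4$.

If $i$ and $j$ are each other's nearest neighbours, then $r_j=-r_i$ and $|a_i|=1$. Away from the ends, adjacent objects form such a pair exactly when their spacing is smaller than the two spacings beside it. The spacings are normalized i.i.d. exponential variables, so the fraction of objects in such pairs tends to $2/3$, a classical value [5].

Given the objects, every other training score has law $G_*$. So does the test score, because $Y_0$ enters no training residual. Each score involves only labels within two places of its object or that object's nearest neighbour, and the largest spacing tends to zero. Chebyshev's inequality therefore gives $G(t)\to_pG_*(t)$ for all $t$, and $\hat G(t)\to_pG_*(t)/3$ for $t<-1$.

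Since $\eta/2<1/12$, the test probability below the empirical $\eta/2$ quantile tends to $3\eta/2$. The upper tail is symmetric. ∎

A nominal 90% interval thus has limiting coverage 70%, although deleting one observation changes the prediction at a test object with probability only $1/n$.

## Conclusion

Learning local scales from reused leave-one-out residuals has a cost in validity. In the bounded setting of Theorem 2, consistency and the location–scale model can be dropped, but nearest-neighbour weighting multiplies the stability parameter by $n/k$, and Theorem 3 shows that this factor is sharp. Outside that setting, coverage can vanish even for tuned ridge regression in a correct linear model in which the unweighted jackknife is calibrated.

The ridge example needs a dimension larger than $n$ and extreme amplification of the noise, so it says nothing against the benchmark results of [15]. It remains open whether tuned ridge regression with $k\to\infty$ can fail on a single distribution that does not depend on $n$.
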